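\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\langle m\rangle}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\KL}{\operatorname{KL}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\Large\bf Exact minimax rates for anisotropic functional deconvolution
with a noisy kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A periodic function $f(t,u)$ is to be recovered from its convolution in $t$ with an unknown kernel $g(t,u)$. The convolution and the kernel are observed in white noises of levels $\eps$ and $\delta$. We determine the minimax $L^2$-risk over Besov balls of mixed smoothness up to constants, and up to one logarithm at critical parameter values. The risk is the sum of three terms: the rate for a known kernel, a term in $\delta$, and a term in the product $\eps\delta$. The second term is polynomially smaller than the one stated by Benhaddou and Liu whenever the convolution affects their exponent. The third depends on how quickly the kernel may vary with $u$; if this variation is unrestricted, no estimator is uniformly consistent. The rates are attained by an estimator based on pairwise tests. An adaptive version loses a logarithmic factor in the second term only.
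\end{abstract}

\section{Introduction}

We study the recovery of a real periodic function $f$ on $[0,1]^2$ from the observations
\begin{equation}\label{model}
y(t,u)=\int_0^1 f(x,u)g(t-x,u)\,dx+\eps\mathcal Z_1(t,u),\qquad
g^\delta(t,u)=g(t,u)+\delta\mathcal Z_2(t,u).
\end{equation}
Here $\mathcal Z_1$ and $\mathcal Z_2$ are independent Gaussian white noises on $[0,1]^2$, the levels $\eps,\delta>0$ are known, and the real kernel $g$ is unknown.

For a known kernel, wavelet deconvolution goes back to Donoho (1995) and Johnstone, Kerkyacharian, Picard and Raimondo (2004). Johnstone and Paul (2014) obtained exact adaptive rates in one dimension. Functional deconvolution was introduced by Pensky and Sapatinas (2009). Benhaddou, Pensky and Picard (2013) treated \eqref{model} with $\delta=0$. When the Fourier coefficients of the kernel decay like $|m|^{-\nu}$, they found the rate $\eps^{2d(\nu)}$ up to logarithms, with $d(\cdot)$ as in \eqref{d} below.

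Noise in the operator was studied by Neumann (1997), Efromovich and Koltchinskii (2001), Cavalier and Raimondo (2007), Hoffmann and Reiss (2008) and Benhaddou (2018), among others. For a univariate function of Sobolev smoothness $s$ and a diagonal operator, this noise contributes $\delta^{2\min(1,s/\nu)}$ to the risk; see Delattre, Hoffmann, Picard and Vareschi (2012) and Johannes and Schwarz (2013). The work closest to ours is Benhaddou and Liu (2018). For model \eqref{model} they state that the minimax rate is $\max(\eps,\delta)^{2d(\nu)}$ up to logarithms, assuming only that the Fourier coefficients of the kernel have modulus of order $|m|^{-\nu}$.

Our aim is to sharpen and correct that result. Let $\Phi_\mu(x)$ denote the known-kernel rate with noise level $x$ and degree of ill-posedness $\mu$, as defined in Section 3. We show that the minimax risk is of order
\begin{equation}\label{intro}
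\Phi_\nu(\eps)+\Phi_{\nu-s_1'-1/2}(\delta)+\Phi_{2\nu+\gamma/2}(\eps\delta).
\end{equation}
Here $s_1'$ is the $L^2$-smoothness of $f$ in $t$, and the $m$th Fourier coefficient of the kernel is assumed to vary little over distances of order $|m|^{-\gamma}$ in $u$. Thus the kernel noise acts with a degree of ill-posedness lowered by $s_1'+1/2$, and the two noises interact. Some restriction on the dependence of $g$ on $u$ is necessary, since without one the minimax risk does not tend to zero.

Attaining \eqref{intro} requires frequencies at which the kernel lies below the noise level, so we do not divide by an estimate of the kernel. We compare candidate functions in pairs, using a reweighted difference of statistics of the type introduced by Anderson and Rubin (1949). We combine the comparisons by the min--max rule of Baraud, Birg\'e and Sart (2017) and Baraud (2021). The product term in \eqref{intro} is analogous to the extra variance caused by many weak instruments in econometrics (Bekker, 1994).

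Section 2 constructs the estimators. Section 3 states the lower and upper bounds and compares them with earlier ones. All proofs are in Section 4.

\section{Estimation algorithm}

Write $v_m(u)=\int_0^1v(t,u)e^{-2\pi imt}dt$, and let $\|\cdot\|$ be the $L^2$-norm. Since our functions are real, we use only $m\ge0$. Fix $\nu>0$ and put
\[
\mm=\max(1,m),\qquad h_m=\mm^\nu g_m,\qquad \eps_m=\mm^\nu\eps,\qquad \delta_m=\mm^\nu\delta .
\]
Model \eqref{model} means that $f_mh_m$ and $h_m$ are observed in independent white noises of levels $\eps_m$ and $\delta_m$. This also defines the model when $g$ is only a distribution.

\medskip\noindent{\bf Assumption A.1.} For given $0<c_1<c_2$, $L\ge1$ and $\gamma\ge0$, and for all $m,u,u'$,
\begin{gather}
c_1\le|h_m(u)|\le c_2,\label{size}\\
|h_m(u)-h_m(u')|\le c_1/2\quad\text{whenever } |u-u'|\le (L\mm^\gamma)^{-1}.\label{coh}
\end{gather}
We denote this class of kernels by $\mathcal G_\gamma$, and the class defined by \eqref{size} alone by $\mathcal G_\infty$.

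\medskip
Benhaddou and Liu (2018) work with $\mathcal G_\infty$. If the $h_m$ are equicontinuous, then \eqref{coh} holds with $\gamma=0$ and some $L$. This covers the periodization of the kernel in their simulations. A fixed wave form subject to a delay that is Lipschitz in $u$ has $\gamma=1$.

Let $\psi_{jk}$ be the periodized Meyer basis and $\eta_{j'k'}$ a periodized $C^1$ Daubechies basis, with $j,j'\ge0$. In each basis the constant function is counted in level $0$. The Fourier coefficients of $\psi_{jk}$ satisfy
\begin{equation}\label{meyer}
|\psi_{jk,m}|\le2^{-j/2},\qquad
\psi_{jk,m}=0\ \text{ for } m\notin W_j:=\{m\ge0:\ 2^j/3<\mm<2^{j+2}/3\}.
\end{equation}
Only consecutive sets $W_j$ intersect. For $j\ge1$ we also have $\psi_{jk,m}=\psi_{j0,m}e^{-2\pi imk2^{-j}}$, and $|\psi_{j0,m}|\ge2^{-(j+1)/2}$ when $2^{j-1}\le m\le2^j$. For $\omega=(j,k;j',k')$ let $\Psi_\omega(t,u)=\psi_{jk}(t)\eta_{j'k'}(u)$. The coefficients of a function $v$ at levels $(j,j')$ form a block $\beta_{jj'}(v)$ of length $n_{jj'}\in[2^{j+j'},2^{j+j'+2}]$.

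\paragraph{Local averages.}
A \emph{grid} is a finitely supported sequence $N=(N_m)_{m\ge0}$ whose nonzero terms are powers of two with $N_m\ge\max(L\mm^\gamma,\delta_m^{-2})$. Let $\varphi_{n,l}$, $0\le l<n$, be the periodized Daubechies scaling functions at level $\log_2n$. Let $V_N$ be the space of real functions $v$ such that $v_m$ lies in the complex span of the $\varphi_{N_m,l}$, with $v_m=0$ when $N_m=0$. Put $v_{ml}=N_m^{1/2}\int v_m\varphi_{N_m,l}$. Sums over $(m,l)$ run over $m\ge0$ and $0\le l<N_m$. For $v\in V_N$,
\begin{equation}\label{iso}
\tfrac12\|v\|^2\le\sum_{m\ge0}\|v_m\|^2=\sum_{m,l}N_m^{-1}|v_{ml}|^2\le\|v\|^2 .
\end{equation}
Averaging $\mm^\nu g^\delta_m$ and $\mm^\nu y_m$ over the cell $I_{ml}=[l/N_m,(l+1)/N_m)$ gives
\[
X_{ml}=H_{ml}+b_m\xi_{ml},\qquad Y_{ml}=\theta_{ml}H_{ml}+\tau b_m\zeta_{ml},
\]
where
\[
H_{ml}=N_m\int_{I_{ml}}h_m,\qquad
\theta_{ml}=\frac{\int_{I_{ml}}f_mh_m}{\int_{I_{ml}}h_m},\qquad
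b_m=\delta_m\sqrt{N_m}\ge1,\qquad \tau=\frac\eps\delta .
\]
The $\xi_{ml}$ and $\zeta_{ml}$ are independent standard Gaussian variables, real for $m=0$ and complex otherwise. Let $f^N$ be the element of $V_N$ with $f^N_{ml}=\theta_{ml}$. Let $f_{m,j'}$ be the projection of $f_m$ on level $j'$ of the Daubechies basis.

\begin{lemma}\label{l1}
If $g\in\mathcal G_\gamma$, then $c_1/2\le|H_{ml}|\le c_2$, $|\theta_{ml}|\le C\|f_m\|_\infty$, and
\[
\|f-f^N\|^2\le CB(N),\qquad
B(N):=\sum_{m\ge0}\Big(\sum_{j'\ge0}\min(1,2^{j'}/N_m)\,\|f_{m,j'}\|\Big)^2 ,
\]
where the minimum is $1$ if $N_m=0$.
\end{lemma}

\paragraph{Comparing two candidates.}
Put $c_0=c_1^2/64$. For $z,z'\in\mathbb C$ and $v,w\in V_N$ define
\begin{gather*}
\rho=\frac{\tau^2+|z'|^2}{2\tau^2+|z|^2+|z'|^2},\\
Q_{ml}(z,z')=\rho\,|Y_{ml}-zX_{ml}|^2-(1-\rho)|Y_{ml}-z'X_{ml}|^2-4c_0(2\rho-1)|z-z'|^2,\\
T_N(v,w)=\sum_{m,l}N_m^{-1}Q_{ml}(v_{ml},w_{ml}).
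\end{gather*}
Then $T_N(w,v)=-T_N(v,w)$, and a positive value of $T_N(v,w)$ favours $w$. The weight $\rho$ cancels the contribution of the noise to the mean. The last term of $Q_{ml}$ keeps the comparison informative when $\rho$ is close to $0$ or $1$.

\begin{lemma}\label{l2}
Let $g\in\mathcal G_\gamma$ and $v,w\in V_N$.

\noindent{\rm(i)} $\EE T_N(v,w)\le c_2^2\|v-f^N\|^2-2c_0\|v-w\|^2$.

\noindent{\rm(ii)} The function $z'\mapsto Q_{ml}(z,z')-\EE Q_{ml}(z,z')$ vanishes at $z$ and is Lipschitz with constant
\[
L_{ml}=C\big(b_m|\theta_{ml}|R_{ml}+\tau b_m^2R_{ml}^2\big),\qquad R_{ml}=1+|\xi_{ml}|+|\zeta_{ml}|.
\]
{\rm(iii)} Let $U_{ml}$ be independent centred real variables with $|U_{ml}|\le L_{ml}|v_{ml}|$. For $P\ge2$ one has $(\EE|\sum_{m,l}N_m^{-1}U_{ml}|^P)^{2/P}\le C\mathcal V_P(v)$, where
\[
\mathcal V_P(v)=P\sum_{m,l}\frac{\delta_m^2}{N_m}|\theta_{ml}v_{ml}|^2
+P\sum_mN_m\eps_m^2\delta_m^2\|v_m\|^2+P^2\max_{m,l}\eps_m^2\delta_m^2|v_{ml}|^2 .
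\]
\end{lemma}

The constants in Lemmas \ref{l1} and \ref{l2} depend only on $c_1$, $c_2$ and the bases.

\paragraph{The tuned estimator.}
A \emph{tuning} is a vector $\vartheta=(s_1',s_2',p',A,\alpha,r)$ with
\[
s_1'>0,\quad s_2'>1/2,\quad 1\le p'\le2,\quad \max(1,1/s_2')<\alpha<2,\quad 0<r\le A .
\]
The number $r$ is the intended accuracy. Given a tuning and a factor $\lambda\ge1$, set
\begin{gather}
A_j=A2^{-js_1'},\qquad a_{jj'}=2A_j2^{-j's_2'},\qquad D_j=(A_j/r)^\alpha,\qquad J=\max\{j:A_j\ge r\},\notag\\
\sigma_j^2=\eps^22^{2j\nu}+\lambda\delta^22^{j(2\nu-1)}A_j^2+\eps^2\delta^22^{4j\nu}(2^{j\gamma}+D_j).\label{sigma}
\end{gather}
For $m\in W_0\cup\dots\cup W_J$, let $N_m$ be the least power of two that is at least $L\mm^\gamma$, $\delta_m^{-2}$ and every $D_j$ with $m\in W_j$. For other $m$ put $N_m=0$. This defines a grid $N=N(\vartheta)$.

Let $K_{jj'}$ be an integer attaining $\mathcal E(n_{jj'},a_{jj'},\sigma_j)$, where
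\begin{equation}\label{cost}
\mathcal E(n,a,\sigma)=\min_{0\le K\le n}\Big\{a^2(K+1)^{1-2/p'}\,\II(K<n)+\sigma^2K\ln(en/K)\Big\}
\end{equation}
and the second term is $0$ for $K=0$. This complexity term is that of Birg\'e and Massart (2001) and Johnstone and Paul (2014). Call a block \emph{active} if $(1+j')2^{j'+1}\le D_j$. Let $\mathcal S_\vartheta$ consist of the real functions $v$ whose inactive blocks vanish, and whose active blocks have at most $K_{jj'}$ nonzero entries and satisfy $\|\beta_{jj'}(v)\|_2\le a_{jj'}$. This is a compact subset of $V_N$. The estimator is a measurable choice of
\begin{equation}\label{est}
\hat f_\vartheta\in\operatorname*{argmin}_{v\in\mathcal S_\vartheta}\ \max_{w\in\mathcal S_\vartheta}T_N(v,w).
\end{equation}

\paragraph{The adaptive estimator.}
Let $\Lambda=\ln(1/\max(\eps,\delta))$. Adding and subtracting simulated white noise yields two independent copies of \eqref{model}, with levels $\sqrt2\eps$ and $\sqrt2\delta$. In the rest of the construction $\eps$ and $\delta$ stand for these levels.

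Let $\Theta$ be the set of tunings whose first five entries lie in $\{i/\lceil\Lambda\rceil:1\le i\le\Lambda^2\}$ and for which $r/A\in\{2^{-i}:0\le i\le2\Lambda\}$. From the first copy compute all $\hat f_\vartheta$, $\vartheta\in\Theta$, with $\lambda=\Lambda$. Let $S_j(v)$ be the set of indices $\omega$ with first level $j$ at which $v$ has a nonzero coefficient, and put $M_j^2(v)=\sum_{m\in W_j}\|v_m\|_\infty^2$. With $v=\hat f_\vartheta$ and $N=N(\vartheta)$, define
\[
\chi_\vartheta=\max_j\delta^22^{j(2\nu-1)}\sum_{\omega\in S_j(v)}2^{j'},\qquad
\Pi_\vartheta=\max_mN_m\eps_m^2\delta_m^2+\max_j\delta^22^{j(2\nu-1)}|S_j(v)|M_j^2(v).
\]
Let $C_*$ be a large constant depending only on $\nu,c_1,c_2$ and the bases, and let $\Theta_0=\{\vartheta\in\Theta:C_*\Lambda\chi_\vartheta\le1\}$. From the second copy compute
\begin{equation}\label{sel}
\hat\vartheta\in\operatorname*{argmin}_{\vartheta\in\Theta_0}\ \max_{\vartheta'\in\Theta_0}
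\Big\{T_{N(\vartheta)\vee N(\vartheta')}(\hat f_\vartheta,\hat f_{\vartheta'})+C_*\Lambda(\Pi_\vartheta-\Pi_{\vartheta'})\Big\},
\end{equation}
where $\vee$ is the termwise maximum. Put $\hat f=\hat f_{\hat\vartheta}$, or $\hat f=0$ if $\Theta_0$ is empty.

\section{Minimax rates of convergence}

Put $p'=\min(p,2)$, $s_i^*=s_i+1/2-1/p$ and $s_i'=s_i+1/2-1/p'$.

\medskip\noindent{\bf Assumption A.2.} The function $f$ belongs to
\[
B^{s_1,s_2}_{p,q}(A)=\Big\{f:\ \big\|\big(2^{js_1^*+j's_2^*}\|\beta_{jj'}(f)\|_p\big)_{j,j'}\big\|_{\ell^q}\le A\Big\},
\]
where $1\le p<\infty$, $1\le q\le\infty$, $s_1>(1/p-1/2)_+$ and $s_2>\max(1/p,1/2)$.

\medskip
The last two conditions say that $s_1'>0$ and $s_2'>1/2$. By H\"older's inequality, every $f$ in the ball satisfies
\begin{equation}\label{blocks}
\|\beta_{jj'}(f)\|_{p'}\le a_{jj'}\quad\text{for all }j,j'.
\end{equation}
The minimax risk is
\[
R_\gamma(\eps,\delta)=\inf_{\tilde f}\ \sup_{f\in B^{s_1,s_2}_{p,q}(A),\ g\in\mathcal G_\gamma}\EE\|\tilde f-f\|^2 .
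\]
For every real $\mu$ define
\begin{equation}\label{d}
d(\mu)=\begin{cases}
\dfrac{2s_2}{2s_2+1}&\text{if } s_1\ge(2\mu+1)s_2,\\[2mm]
\dfrac{2s_1}{2s_1+2\mu+1}&\text{if } (2\mu+1)\big(\frac1{p'}-\frac12\big)<s_1<(2\mu+1)s_2,\\[2mm]
\dfrac{s_1'}{s_1'+\mu}&\text{if } s_1\le(2\mu+1)\big(\frac1{p'}-\frac12\big).
\end{cases}
\end{equation}
For $0<x\le1$ let $\ell(x)=\ln(e/x)$. Set $\Phi_\mu(x)=x^{2d(\mu)}$ in the first two cases and $\Phi_\mu(x)=(x^2\ell(x))^{d(\mu)}$ in the third. Call $\mu$ \emph{critical} if $s_1$ equals $(2\mu+1)s_2$ or $(2\mu+1)(1/p'-1/2)$. Put $\bar\Phi_\mu=\ell\,\Phi_\mu$ for critical $\mu$, and $\bar\Phi_\mu=\Phi_\mu$ otherwise. Finally, let
\[
\mu_1=\nu,\qquad \mu_2=\nu-s_1'-\tfrac12,\qquad \mu_3=2\nu+\tfrac\gamma2 .
\]
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $s_1,s_2,p,q$, the kernel class and the bases.

\begin{theorem}\label{lower}
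Under Assumptions A.1 and A.2, for $0<\eps\le A$ and $0<\delta\le1$,
\[
R_\gamma(\eps,\delta)\ge cA^2\big\{\Phi_{\mu_1}(\eps/A)+\Phi_{\mu_2}(\delta)+\Phi_{\mu_3}(\eps\delta/A)\big\}.
\]
Moreover, $R_\infty(\eps,\delta)\ge cA^2$ for all $\eps,\delta>0$.
\end{theorem}

The upper bounds are expressed through
\[
\Gamma_\lambda=A^2\big\{\bar\Phi_{\mu_1}(\eps/A)+\bar\Phi_{\mu_2}(\sqrt\lambda\,\delta)+\bar\Phi_{\mu_3}(\eps\delta/A)\big\}
\]
and rest on two lemmas.

\begin{lemma}\label{l3}
Let $\vartheta$ be a tuning, let $f$ satisfy \eqref{blocks}, and let $g\in\mathcal G_\gamma$. Then $B(N(\vartheta))\le Cr^2$, $M_j(v)\le CA_j$ for $v\in\mathcal S_\vartheta\cup\{f\}$, and
\[
\EE\|\hat f_\vartheta-f\|^2\le C(r^2+\Sigma_\vartheta),\qquad
\Sigma_\vartheta:=\sum_{(j,j')\ \mathrm{active}}\mathcal E(n_{jj'},a_{jj'},\sigma_j).
\]
The constant is independent of $A,r,\lambda,\eps,\delta$ and locally bounded in $(s_1',s_2',p',\alpha)$.
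\end{lemma}

Fix $\alpha_0\in(\max(1,1/s_2'),2)$ such that $\mu_4:=2\nu-\alpha_0s_1'/2$ is not critical. This excludes at most two values.

\begin{lemma}\label{l4}
If $\alpha=\alpha_0$, $\eps\le A$, $\sqrt\lambda\,\delta\le1$ and $\Gamma_\lambda\le r^2\le A^2$, then
$\sum_{j,j'\ge0}\mathcal E(n_{jj'},a_{jj'},\sigma_j)\le C\Gamma_\lambda$.
\end{lemma}

\begin{theorem}\label{upper}
Let Assumptions A.1 and A.2 hold, with $0<\eps\le A$ and $0<\delta\le1$. The estimator \eqref{est} with $\lambda=1$, $\alpha=\alpha_0$ and $r^2=\min(\Gamma_1,A^2)$ has maximal risk at most $C\Gamma_1$. Consequently, if none of $\mu_1,\mu_2,\mu_3$ is critical,
\[
R_\gamma(\eps,\delta)\asymp A^2\big\{\Phi_\nu(\eps/A)+\Phi_{\nu-s_1'-1/2}(\delta)+\Phi_{2\nu+\gamma/2}(\eps\delta/A)\big\}.
\]
\end{theorem}

\begin{theorem}\label{adapt}
Let Assumptions A.1 and A.2 hold. The estimator $\hat f$ defined by \eqref{sel} does not depend on $s_1,s_2,p,q,A$. For all sufficiently small $\max(\eps,\delta)$ it satisfies
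\[
\sup_{f\in B^{s_1,s_2}_{p,q}(A),\ g\in\mathcal G_\gamma}\EE\|\hat f-f\|^2\le C\Gamma_\Lambda ,
\]
where $C$ may also depend on $A$.
\end{theorem}

\begin{remark}\rm
The exponent of $\delta^2$ is
\[
d(\mu_2)=\min\Big\{\frac{2s_2}{2s_2+1},\ \frac{s_1}{\nu+1/p'-1/2},\ \frac{s_1'}{(\nu-1/2)_+}\Big\}.
\]
It is strictly larger than $d(\nu)$ whenever $s_1<(2\nu+1)s_2$. For $p\ge2$ and $s_2\to\infty$ it tends to the univariate Sobolev exponent $\min(1,s_1/\nu)$.
\end{remark}

\begin{remark}\rm
Theorem 2 of Benhaddou and Liu (2018) states the upper bound
\[
(\eps^2\ln(1/\eps))^{d(\nu)}+(\delta^2\ln^2\delta)^{d(\nu)},
\]
with one more logarithm when $\nu$ is critical. By Theorem \ref{lower}, this cannot hold uniformly over their class $\mathcal G_\infty$. Their estimator uses the point values $g_m^\delta(u)$, which are not defined in white noise.

On $\mathcal G_\gamma$ with $\gamma<2s_1'$ one has $2d(\mu_3)>d(\nu)$. Our adaptive bound is then never of larger order than theirs, and it has no logarithm in the first term when $\nu$ is noncritical and falls in the first two cases of \eqref{d}. If also $s_1<(2\nu+1)s_2$ and $\eps\le\delta^{1+c}$, our bound is smaller by a power of $\delta$. So their lower bound does not carry over to these classes.
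\end{remark}

\begin{remark}\rm
For $\nu=p=2$ and $s_1=s_2=A=1$, the earlier rate is $\eps^{4/7}+\delta^{4/7}$ up to logarithms, whereas
\[
R_\gamma(\eps,\delta)\asymp\eps^{4/7}+\delta+(\eps\delta)^{4/(11+\gamma)} .
\]
For $\gamma=0$ the last term is a weighted geometric mean of the other two and can be dropped. For every $\gamma>0$ it dominates when $\delta=\eps^{4/7}$.
\end{remark}

\begin{remark}\rm
Benhaddou and Liu (2018) assume $\min(s_1,s_2)\ge\max(1/p,1/2)$. Our range of $s_1$ is wider, but we do not cover the endpoint $s_2=\max(1/p,1/2)$. We do not determine the exact logarithm for critical $\mu_i$, or whether the loss in Theorem \ref{adapt} is necessary. Our estimators use the parameters of the kernel class, and we make no claim of computational efficiency.
\end{remark}

\section{Proofs}

We use an equivalent form of \eqref{d}:
\[
d(\mu)=\frac1{1+\kappa(\mu)},\quad \kappa=\max(\kappa_1,\kappa_2,\kappa_3),\quad
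\kappa_1=\frac1{2s_2},\quad \kappa_2(\mu)=\frac{2\mu+1}{2s_1},\quad \kappa_3(\mu)=\frac\mu{s_1'} .
\]
The third case of \eqref{d} is the case $\kappa=\kappa_3$. An index $\mu$ is critical exactly when the maximum is attained twice.

\medskip\noindent{\bf Proof of Lemma \ref{l1}.}
By \eqref{coh}, $H_{ml}$ is within $c_1/2$ of every value of $h_m$ on $I_{ml}$. This and \eqref{size} give the bounds on $H_{ml}$ and $\theta_{ml}$.

Let $N_m>0$ and $f_{ml}=N_m^{1/2}\int f_m\varphi_{N_m,l}$. Both $\theta_{ml}$ and $f_{ml}$ are integrals of $f_m$ against functions that have integral one and are bounded by $CN_m$. These functions are supported in an arc $I_{ml}^*\supset I_{ml}$ of length at most $C/N_m$. The arcs have bounded overlap, so
\[
N_m^{-1}\sum_l|\theta_{ml}-f_{ml}|^2\le CN_m\sum_l\iint_{I^*_{ml}\times I^*_{ml}}|f_m(u)-f_m(u')|^2\,du\,du'
\le C\sup_{|x|\le C/N_m}\|f_m(\cdot+x)-f_m\|^2 .
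\]
The left side is the squared distance from $f_m^N$ to the projection of $f_m$ on the span of the $\varphi_{N_m,l}$. The distance from that projection to $f_m$ is at most $\sum_{2^{j'}\ge N_m}\|f_{m,j'}\|$. Since the wavelets are $C^1$ and compactly supported,
\[
\|f_{m,j'}(\cdot+x)-f_{m,j'}\|\le C\min(1,2^{j'}|x|)\|f_{m,j'}\|.
\]
Hence $\|f_m-f_m^N\|^2$ is at most $C$ times the $m$th term of $B(N)$. This is immediate if $N_m=0$. Summing over $m$ finishes the proof. $\Box$

\medskip\noindent{\bf Proof of Lemma \ref{l2}.}
We drop the indices $m,l$.

(i) We have $\EE|Y-zX|^2=|H|^2|\theta-z|^2+b^2(\tau^2+|z|^2)$ and
\begin{equation}\label{cancel}
\rho(\tau^2+|z|^2)=(1-\rho)(\tau^2+|z'|^2).
\end{equation}
So the terms in $b^2$ cancel in $\EE Q$. Using $|\theta-z'|^2\ge|z-z'|^2/2-|\theta-z|^2$, we obtain
\[
\EE Q\le|H|^2|\theta-z|^2-\big\{(1-\rho)|H|^2/2+4c_0(2\rho-1)\big\}|z-z'|^2 .
\]
Since $|H|^2/2\ge8c_0$, the expression in braces is at least $4c_0$. Now sum and apply \eqref{iso}.

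(ii) By \eqref{cancel}, up to a nonrandom term $Q$ equals
\[
(2\rho-1)(|Y|^2-\tau^2|X|^2)-2\Real\big\{(\rho z-(1-\rho)z')X\bar Y\big\}.
\]
Both coefficients vanish at $z'=z$. Also $|\nabla_{z'}\rho|\le2(2\tau^2+|z|^2+|z'|^2)^{-1/2}$. Hence, as functions of $z'$, the coefficient $2\rho-1$ is $(4/\tau)$-Lipschitz and $\rho z-(1-\rho)z'$ is $4$-Lipschitz. After centring, the two random factors are
\[
2\tau b\Real(\theta H\bar\zeta)-2\tau^2b\Real(H\bar\xi)+\tau^2b^2(|\zeta|^2-|\xi|^2)
\quad\text{and}\quad
b\,\overline{\theta H}\,\xi+\tau bH\bar\zeta+\tau b^2\xi\bar\zeta .
\]
The claim follows from $|H|\le c_2$ and $b\ge1$.

(iii) Split $N_m^{-1}U_{ml}$ in proportion to the two terms of $L_{ml}$, and centre each part. The first part has sub-Gaussian norm at most $CN_m^{-1/2}\delta_m|\theta_{ml}v_{ml}|$. The second has sub-exponential norm at most $C\eps_m\delta_m|v_{ml}|$, because $\tau b_m^2=N_m\eps_m\delta_m$.

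A sum of independent centred variables with sub-Gaussian norms $a_i$ has $L^P$-norm at most $C\sqrt P\|a\|_2$. If the $a_i$ are sub-exponential norms, the bound is $C(\sqrt P\|a\|_2+P\|a\|_\infty)$. These are the moment forms of Hoeffding's and Bernstein's inequalities (Vershynin, 2018, Chapter 2), and they give (iii). $\Box$

\medskip
The product term in Theorem \ref{lower} comes from the following inequality for mutual information. The step that bounds a conditional mean by an information is known; compare Barnes and \"Ozg\"ur (2021).

\begin{lemma}\label{l5}
Let $h$ be a random element of a real separable Hilbert space, with $\|h\|\le h_*$ and $\EE e^{\langle v,h\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. Let $X=ah+\mathcal Z$ and $Y=bh+\mathcal Z'$, where $a,b\ge0$ and $\mathcal Z,\mathcal Z'$ are standard white noises, independent of each other and of $h$. Then $I(X;Y)\le\sigma^2h_*^2a^2b^2$.
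\end{lemma}

\noindent{\bf Proof.}
Mutual information is the supremum of its values on finite-dimensional projections, so we may assume that the dimension is finite. By symmetry assume $a\le b$. Put $\hat h=\EE(h\mid X,Y)$.

The logarithm of the density of $P_{X|Y}$ with respect to $P_{\mathcal Z}$ has gradient $a\hat h$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) therefore gives
\[
I(X;Y)\le\EE\KL(P_{X|Y}\,\|\,P_{\mathcal Z})\le\tfrac12a^2\,\EE\|\hat h\|^2 .
\]
The variational formula for relative entropy gives $\langle v,\hat h\rangle\le\KL(P_{h|X,Y}\|P_h)+\sigma^2\|v\|^2/2$ for all $v$. Taking $v=\hat h/\sigma^2$ and averaging, we get
\[
\EE\|\hat h\|^2\le2\sigma^2I(h;X,Y)\le\sigma^2(a^2+b^2)h_*^2\le2\sigma^2b^2h_*^2 .\qquad\Box
\]

\medskip\noindent{\bf Proof of Theorem \ref{lower}.}
Dividing $y$ by $A$ reduces the problem to $A=1$. It suffices to bound the risk below by each of the three terms separately.

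\emph{Test functions.} We use three types of finite families $\mathcal F$ in the Besov ball. The members of each have norm at most $Cr$ and mutual distances at least $cr$.
\[
\begin{array}{llll}
\text{Type 1:}&F=c2^{-j'(s_2+1/2)}\sum_{k'}\pm\eta_{j'k'}(u),&r=2^{-j's_2},&\ln|\mathcal F|\asymp2^{j'};\\[1mm]
\text{Type 2:}&F=c2^{-j(s_1+1/2)}\sum_{2^{j-1}\le m<2^j}\pm\cos(2\pi mt),&r=2^{-js_1},&\ln|\mathcal F|\asymp2^j;\\[1mm]
\text{Type 3:}&F=2^{-js_1'}\psi_{jk}(t),\quad 0\le k<2^j,&r=2^{-js_1'},&\ln|\mathcal F|\asymp j.
\end{array}
\]
For type 1 we set $j=0$ and choose the signs by the Varshamov--Gilbert lemma. Type 3 is used only for $p\le2$.

For type 2, first take independent random signs. By Khintchine's inequality, each wavelet coefficient has $p$th absolute moment at most $(Cc2^{-j(s_1+1/2)})^p$. Only the blocks $(i,0)$ with $|i-j|\le1$ can be nonzero. So, for small $c$, at least half of the sign vectors give a function in the ball. A Hamming ball of radius $n/4$ in $\{\pm1\}^n$ contains a fraction at most $e^{-n/8}$ of all vectors. Greedy selection among the good vectors therefore yields the family.

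\emph{Reduction.} Let $(x,\mu)$ be one of $(\eps,\mu_1)$, $(\delta,\mu_2)$, $(\eps\delta,\mu_3)$. Use type 3 if $\kappa(\mu)=\kappa_3(\mu)$, and otherwise a type $i$ with $\kappa(\mu)=\kappa_i(\mu)$. To each $F\in\mathcal F$ we shall attach a function $f$ in the ball and a possibly random kernel in $\mathcal G_\gamma$. The functions $f$ will be $cr$-separated, and the laws $P_F$ of the data will satisfy
\begin{equation}\label{KL}
\KL(P_F\|P_*)\le Cr^22^{-2j\mu}x^{-2}
\end{equation}
for some law $P_*$ independent of $F$.

Take the first level, above a large constant, at which the right side of \eqref{KL} is at most $\frac12\ln|\mathcal F|$. Fano's inequality (Tsybakov, 2009, Chapter 2) then bounds the risk below by $cr^2$. For the three types this level satisfies, respectively,
\[
2^{-j'(2s_2+1)}\asymp x^2,\qquad 2^{-j(2s_1+2\mu+1)}\asymp x^2,\qquad 2^{-2j(s_1'+\mu)}\asymp x^2\ell(x).
\]
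The decay exponent for the chosen type is positive because $\kappa(\mu)>0$. In each case $r^2\asymp\Phi_\mu(x)$. It remains to establish \eqref{KL}. Put $h_*=(c_1+c_2)/2$.

\emph{The term in $\eps$.} Take $f=F$ and $h_m\equiv h_*$, and let $P_*$ correspond to $f=0$. The divergence is at most $Cr^22^{-2j\nu}\eps^{-2}$.

\emph{The term in $\delta$.} As in Neumann (1997) and Delattre et al.\ (2012), we vary $f$ and $g$ while keeping their convolution fixed.

For types 1 and 2 choose $F^0$ in the ball, independent of $u$, such that $|F^0_m|\ge c2^{-j(s_1'+1/2)}$ at the frequencies used by $\mathcal F$. For type 1 take a constant. For type 2 take $2^{-js_1'}\psi_{j0}$ if $p\le2$, and a fixed member of $\mathcal F$ if $p>2$. Put
\[
f=\tfrac12(F^0+c'F),\qquad h_m=\frac{h_*F_m^0}{F_m^0+c'F_m}
\]
at those frequencies, with $h_m=h_*$ at all others. Since $\|F_m\|_\infty\le C|F_m^0|$, for small $c'$ we have $|h_m-h_*|\le Cc'|F_m|/|F_m^0|$ and $g\in\mathcal G_\gamma$. The products $f_mh_m=h_*F_m^0/2$ do not depend on $F$. If $P_*$ corresponds to $F=0$, the divergence is thus at most $C\delta^{-2}2^{-2j\nu}2^{j(2s_1'+1)}r^2$. This is \eqref{KL}.

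For type 3 take $f=F$, with $h_m=h_*e^{2\pi imk2^{-j}}$ on $W_j$ and $h_m=h_*$ elsewhere. Again $f_mh_m$ does not depend on $k$. The divergence from the law for $k=0$ is at most $C\delta^{-2}2^{j(1-2\nu)}=Cr^22^{-2j\mu_2}\delta^{-2}$.

\emph{The term in $\eps\delta$.} For type 1 the first construction already gives \eqref{KL}, since $j=0$ and $\delta\le1$. For types 2 and 3 take $f=F$, and note that $|F_m|$ is the same for all members of the family.

Let $h_m=h_*$ for $m\notin W_j$. Independently for each $m\in W_j$, place
\[
n_m=\max\{1,\lfloor c_1Lm^\gamma/(2\pi h_*)\rfloor\}\asymp2^{j\gamma}
\]
equally spaced nodes on $\mathbb R/\mathbb Z$. At the nodes let $h_m$ take independent values, uniform on the circle $|z|=h_*$. Between nodes let it move at constant speed along the shorter arc of this circle. Then $h_m$ is constant if $n_m=1$, and it is always $(\pi h_*n_m)$-Lipschitz. Hence $g\in\mathcal G_\gamma$.

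The law of $h_m$ is invariant under multiplication by unimodular constants, so $h_m$ is centred. Changing the value at one node changes $\Real\int\bar vh_m$ by at most $2h_*$ times the integral of $|v|$ over the adjacent intervals. The squares of these bounds sum to at most $16h_*^2\|v\|^2/n_m$. By the bounded differences inequality, $h_m$ satisfies the hypothesis of Lemma \ref{l5} with $\sigma^2=4h_*^2/n_m$.

By the same invariance, the marginal laws of $y$ and of $g^\delta$ do not depend on $F$. Let $P_*$ be their product. Rotating $y_m$ by the phase of $F_m$ and applying Lemma \ref{l5}, we get
\begin{equation}\label{mix}
\KL(P_F\|P_*)=\sum_{m\in W_j}I(g_m^\delta;y_m)\le C\sum_{m\in W_j}\frac{|F_m|^2}{n_m\eps_m^2\delta_m^2}.
\end{equation}
This is at most $Cr^22^{-j(4\nu+\gamma)}(\eps\delta)^{-2}$, as required.

Finally, in $\mathcal G_\infty$ the numbers $n_m$ are unrestricted. Fix a family of type 2 at a large constant level and let $n_m\to\infty$ in \eqref{mix}. Fano's inequality gives $R_\infty\ge c$. $\Box$

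\medskip\noindent{\bf Proof of Lemma \ref{l3}.}
\emph{Approximation.} By \eqref{meyer} and \eqref{blocks},
\[
\sum_{m\in W_j}\|f_{m,j'}\|^2\le\sum_{|i-j|\le1}\|\beta_{ij'}(f)\|_2^2\le Ca_{jj'}^2 .
\]
Since $\|f_{m,j'}\|_\infty\le C2^{j'/2}\|f_{m,j'}\|$ and $s_2'>1/2$, Minkowski's inequality gives $M_j(f)\le CA_j$. The same argument applies to $v\in\mathcal S_\vartheta$.

Choose $s$ with $1/\alpha<s<\min(1,s_2')$. For $m\in W_j$ we have $\min(1,2^{j'}/N_m)\le2^{j's}\min(1,D_j^{-s})$. Minkowski's inequality now yields
\begin{equation}\label{bias}
B(N)\le C\sum_jA_j^2\min(1,D_j^{-2s})
=Cr^2\sum_j\min\{(A_j/r)^2,(A_j/r)^{2-2\alpha s}\}\le Cr^2 .
\end{equation}
For fixed $j$, the sum of $a_{jj'}^2$ over the inactive blocks is also at most $CA_j^2\min(1,D_j^{-2s})$, because $s<s_2'$.

Let $v\in\mathcal S_\vartheta$ retain the $K_{jj'}$ coefficients of $f$ of largest modulus in each active block. In an $\ell^{p'}$-ball of radius $a$, all entries after the $K$ largest have modulus at most $a(K+1)^{-1/p'}$. Their squares therefore sum to at most $a^2(K+1)^{1-2/p'}$. With Lemma \ref{l1} and \eqref{bias} this gives
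\begin{equation}\label{approx}
\|v-f\|^2+\|v-f^N\|^2\le C(r^2+\Sigma_\vartheta).
\end{equation}

\emph{The min--max rule.} Put
\[
Z=\max_{w\in\mathcal S_\vartheta}\big\{T_N(v,w)-\EE T_N(v,w)-c_0\|w-v\|^2\big\},\qquad D=c_2^2\|v-f^N\|^2+Z .
\]
By Lemma \ref{l2}(i), $T_N(v,w)\le D-c_0\|w-v\|^2$ for every $w\in\mathcal S_\vartheta$. Antisymmetry and \eqref{est} imply
\begin{equation}\label{minmax}
c_0\|\hat f_\vartheta-v\|^2\le D+T_N(\hat f_\vartheta,v)\le D+\max_wT_N(v,w)\le2D .
\end{equation}
In view of \eqref{approx}, it remains to prove $\EE Z\le C\Sigma_\vartheta$.

\emph{Linearization.} Write $\bar Q_{ml}=Q_{ml}-\EE Q_{ml}$. Symmetrization with independent random signs $\varsigma_{ml}$ gives
\[
\EE Z\le\EE\max_w\Big\{2\sum_{m,l}N_m^{-1}\varsigma_{ml}\bar Q_{ml}(v_{ml},w_{ml})-c_0\|w-v\|^2\Big\}.
\]
We use the contraction argument of Maurer (2016). Let $\Omega$ be uniform on the unit circle, so that $|z|=\frac\pi2\EE|\Real(\Omega z)|$. If $\phi:\mathbb C\to\mathbb R$ is $L'$-Lipschitz, and $z_w\in\mathbb C$ and $G_w\in\mathbb R$ are bounded families, then
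\begin{align*}
\EE\sup_w\{\varsigma\phi(z_w)+G_w\}
&\le\tfrac12\sup_{w,w'}\{L'|z_w-z_{w'}|+G_w+G_{w'}\}\\
&\le\tfrac12\EE\sup_{w,w'}\big\{\tfrac\pi2L'|\Real(\Omega(z_w-z_{w'}))|+G_w+G_{w'}\big\}\\
&=\EE\sup_w\big\{\tfrac\pi2L'\Real(\Omega z_w)+G_w\big\}.
\end{align*}
The last step uses the symmetry in $(w,w')$ and that of $\Omega$. Condition on the data and apply this inequality to one pair $(m,l)$ at a time, using Lemma \ref{l2}(ii). We obtain
\[
\EE Z\le\EE\max_w\{\Xi(w-v)-c_0\|w-v\|^2\},\qquad
\Xi(w):=\pi\sum_{m,l}N_m^{-1}L_{ml}\Real(\Omega_{ml}w_{ml}),
\]
with independent copies $\Omega_{ml}$ of $\Omega$. The functional $\Xi$ is real-linear, and $w-v$ has at most $2K_{jj'}$ nonzero coefficients in block $(j,j')$. Completing the square in each coefficient gives
\begin{equation}\label{top}
\EE Z\le\frac1{4c_0}\sum_{(j,j')\ \mathrm{active}}\EE\max_{|S|\le2K_{jj'}}\sum_{\omega\in S}\Xi(\Psi_\omega)^2 ,
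\end{equation}
where $S$ ranges over subsets of the block.

\emph{One block.} Fix an active block with $K=K_{jj'}\ge1$, and put $n=n_{jj'}$ and $P=2\ln(en/K)$. By H\"older's and Jensen's inequalities, its term in \eqref{top} is at most
\[
(2K)^{1-2/P}\Big(\sum_\omega\EE|\Xi(\Psi_\omega)|^P\Big)^{2/P}\le CK\max_\omega\mathcal V_P(\Psi_\omega).
\]
Here we used Lemma \ref{l2}(iii) and $(n/K)^{2/P}\le e$.

Only $m\in W_j$ contribute to $\mathcal V_P(\Psi_\omega)$. For these $m$,
\[
\|(\Psi_\omega)_m\|^2\le2^{-j},\qquad |(\Psi_\omega)_{ml}|^2\le C2^{j'-j},\qquad N_m\eps_m^2\delta_m^2\le C\sigma_j^2 .
\]
Together with Lemma \ref{l1} this gives
\[
\mathcal V_P(\Psi_\omega)\le CP\big\{\delta^22^{j(2\nu-1)}M_j^2(f)+\sigma_j^2+P2^{j'-j}\eps^2\delta^22^{4j\nu}\big\}.
\]
Since the block is active, $P2^{j'-j}\le C(1+j+j')2^{j'-j}\le CD_j$. Thus $\mathcal V_P(\Psi_\omega)\le CP\sigma_j^2$, and the block contributes at most $C\sigma_j^2K\ln(en/K)$. Summing over the blocks gives $\EE Z\le C\Sigma_\vartheta$.

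The tuning enters the constants only through ratios of consecutive $A_j$ and $D_j$ and through the convergent series above. These are locally bounded in $(s_1',s_2',p',\alpha)$. $\Box$

\medskip\noindent{\bf Proof of Lemma \ref{l4}.}
By homogeneity take $A=1$.

\emph{Step 1.} We show that for real $\mu$ and $0<x\le1$,
\begin{equation}\label{one}
\sum_{j,j'}\mathcal E(n_{jj'},a_{jj'},x2^{j\mu})\le C\bar\Phi_\mu(x).
\end{equation}
Write $n,a,\sigma$ for the three arguments. Since $\mathcal E\le a^2$, the blocks with $j+j'>C\ell(x)$ contribute $O(x^2)$, and we discard them. Put $d=d(\mu)$ and $\varpi=2(1-d)=2\kappa d$. Note that $\varpi<p'$ if and only if $2\kappa(s_1-s_1')<1$.

Suppose first that $\kappa>\kappa_3$. If $\kappa=\kappa_1$, then $\varpi<p'$ because $s_1-s_1'=s_2-s_2'<s_2$. If $\kappa=\kappa_2$, then $\varpi<p'$ because $2\kappa s_1=2\mu+1<2\kappa s_1'+1$. Let
\[
y=\frac a{\sigma n^{1/p'}}\asymp x^{-1}2^{-j(s_1+\mu+1/2)-j'(s_2+1/2)} .
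\]
In \eqref{cost} take $K=n$ if $y\ge1$, which gives $\mathcal E\le n\sigma^2$. Otherwise take $K=\lfloor ny^{p'}\rfloor$, which gives $\mathcal E\le2n\sigma^2y^{p'}\ln(e/y^{p'})$. Hence, for a small $c>0$,
\[
\mathcal E\le Cn\sigma^2y^\varpi\min(y,1/y)^c
\le Cx^{2d}\,2^{-2ds_1(\kappa-\kappa_2)j}\,2^{-2ds_2(\kappa-\kappa_1)j'}\min(y,1/y)^c .
\]
At least one of $\kappa-\kappa_2$ and $\kappa-\kappa_1$ vanishes. Sum first over the corresponding index. Along it $y$ is comparable to a decreasing geometric sequence, so the last factor has a bounded sum. The sum over the other index is bounded if $\mu$ is not critical, and is $O(\ell(x))$ if it is.

Suppose now that $\kappa=\kappa_3$. Then $2\kappa s_1\ge2\mu+1=2\kappa s_1'+1$. So $p'\le\varpi<2$, with $\varpi=p'$ only for critical $\mu$. Choose $\bar\sigma^2=C\ell(x)\sigma^2\ge\sigma^2\ln(en)$ and put $y=a/\bar\sigma$. The choices $K=0$ and $K=\min(n,\lfloor y^{p'}\rfloor)$ give
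\[
\mathcal E\le2\bar\sigma^2\min(y^2,y^{p'})\le2\bar\sigma^2y^\varpi\min(y,1/y)^{c'}
\le C(x^2\ell(x))^d\,2^{-\varpi s_2'j'}\min(y,1/y)^{c'},
\]
where $c'=\min(\varpi-p',2-\varpi)$. The sum of the last factor over $j$ is bounded if $c'>0$ and is $O(\ell(x))$ if $c'=0$. This proves \eqref{one}.

\emph{Step 2.} Since $\sigma_j$ decreases with $r$, we may assume $r^2=\Gamma_\lambda$. By \eqref{sigma},
\[
\sigma_j^2=\sum_{i=1}^4x_i^22^{2j\mu_i},\qquad
(x_1,x_2,x_3,x_4)=(\eps,\ \sqrt\lambda\,\delta,\ \eps\delta,\ \eps\delta r^{-\alpha/2}).
\]
Here $x_4\le1$ because $\eps,\delta\le r\le1$. As a function of $\sigma^2$, $\mathcal E$ is nonnegative and concave, hence subadditive. By \eqref{one}, and since $\mu_4$ is not critical, it suffices to prove $\Phi_{\mu_4}(x_4)\le Cr^2$.

For $x,r\in(0,1]$, the bound $\Phi_\mu(x)=O(r^2)$ is equivalent to the three bounds
\begin{equation}\label{three}
x=O(r^{1+\kappa_1}),\qquad x=O(r^{1+\kappa_2(\mu)}),\qquad x\sqrt{\ell(r)}=O(r^{1+\kappa_3(\mu)}).
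\end{equation}
Indeed, inverting the increasing function $\Phi_\mu$ gives the most restrictive of the three. These bounds hold for $(x_i,\mu_i)$, $i\le3$, and we deduce them for $i=4$.

The first follows from $x_4\le x_1x_2r^{-\alpha/2}$ and $\alpha<2$. The second follows from the same inequality and the identity
\[
2+\kappa_2(\mu_1)+\kappa_2(\mu_2)-\frac\alpha2
=1+\kappa_2(\mu_4)+\Big(1-\frac\alpha2\Big)\Big(1-\frac{s_1'}{s_1}\Big),
\]
whose last term is nonnegative. The third follows from $x_4=x_3r^{-\alpha/2}$ and $\kappa_3(\mu_3)-\alpha/2\ge\kappa_3(\mu_4)$. $\Box$

\medskip\noindent{\bf Proof of Theorem \ref{upper}.}
If $\Gamma_1\le A^2$, combine Lemmas \ref{l3} and \ref{l4}. Otherwise $r=A$, no block is active, and Lemma \ref{l3} gives the bound $CA^2\le C\Gamma_1$. Theorem \ref{lower} supplies the matching lower bound. $\Box$

\medskip\noindent{\bf Proof of Theorem \ref{adapt}.}
Multiplying the noise levels by $\sqrt2$ changes $\Gamma:=\Gamma_\Lambda$ by a bounded factor, so we work with the levels of the two copies. For large $\Lambda$ we have $ce^{-2\Lambda}\le\Gamma\le e^{-c\Lambda}$.

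\emph{Step 1: a good tuning.} Round the true $s_1',s_2'$ down, and $p',A,\alpha_0$ up, to multiples of $1/\lceil\Lambda\rceil$. Choose an allowed $r$ with $C'\Gamma\le r^2\le4C'\Gamma$, where $C'\ge1$ is fixed below. For large $\Lambda$ this defines $\vartheta_*\in\Theta$, and \eqref{blocks} holds for the rounded parameters.

Active blocks have $j+j'\le C\Lambda$. On them, rounding changes $a_{jj'}$, $\sigma_j$ and $(K+1)^{1-2/p'}$, $K\le n_{jj'}$, by bounded factors. Lemma \ref{l4} therefore gives $\Sigma_{\vartheta_*}\le C\Gamma$, with $C$ independent of $C'$. By Lemma \ref{l3}, $v=\hat f_{\vartheta_*}$ satisfies
\begin{equation}\label{good}
\EE\|v-f\|^2+B(N(\vartheta_*))\le Cr^2 .
\end{equation}
Since $\lambda=\Lambda$, formula \eqref{sigma} implies, for every $j$,
\begin{equation}\label{supp}
\Lambda\delta^22^{j(2\nu-1)}A_j^2|S_j(v)|\le\sigma_j^2|S_j(v)|\le\Sigma_{\vartheta_*}\le C\Gamma .
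\end{equation}
Active blocks also have $2^{j'}\le D_j\le A_j^2/r^2$. Hence $\Lambda\chi_{\vartheta_*}\le C\Gamma/r^2\le C/C'$. Fix $C'$ so large that $\vartheta_*\in\Theta_0$ for every sample.

We claim that
\begin{equation}\label{pen}
\Lambda\Pi_{\vartheta_*}\le Cr^2 .
\end{equation}
For the second term of $\Pi_{\vartheta_*}$ this follows from \eqref{supp} and $M_j(v)\le CA_j$. The first term is at most
\[
C\max_{j\le J}\big\{\eps^22^{2j\mu_1}+\eps^2\delta^22^{2j\mu_3}+\eps^2\delta^22^{4j\nu}D_j\big\}.
\]
We have $2^J\le Cr^{-1/s_1'}$ and $\ell(r)\asymp\Lambda$. By the last bound in \eqref{three}, the first two summands are $O(r^2/\Lambda)$. The third is geometric in $j$, so it is largest at $j=0$ or $j=J$. At $j=J$ it is at most $C$ times the second summand, since $D_J\le C$. At $j=0$ it is at most $C\eps^2\delta^2r^{-2}=O(r^2/\Lambda)$, since $\eps^2+\Lambda\delta^2\le Cr^2$. This proves \eqref{pen}.

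\emph{Step 2: one comparison.} In this step the constants depend only on $\nu,c_1,c_2$ and the bases. Condition on the first copy. Fix $\vartheta\in\Theta_0$ and put
\[
w=\hat f_\vartheta,\qquad N=N(\vartheta_*)\vee N(\vartheta),\qquad \Delta=w-v,\qquad \bar\Pi=\Pi_{\vartheta_*}+\Pi_\vartheta .
\]
Write $\Delta=\Delta'+\Delta''$, where $\Delta'$ keeps the coefficients of $\Delta$ on $\bigcup_jS_j(v)$. The coefficients of $\Delta''$ are then supported on $\bigcup_jS_j(w)$. Let $\Delta'^{(j)}$ be the part of $\Delta'$ with first level $j$. By \eqref{meyer} and the Cauchy--Schwarz inequality,
\[
\|\Delta'_m\|^2\le C\sum_{j:\,m\in W_j}2^{-j}|S_j(v)|\,\|\Delta'^{(j)}\|^2,\qquad
\delta_m^2\|\Delta'_m\|_\infty^2\le C\chi_{\vartheta_*}\|\Delta'\|^2 .
\]
Also $|\Delta'_{ml}|\le C\|\Delta'_m\|_\infty$ and $|\theta_{ml}|\le C\|v_m\|_\infty+|(f^N-v)_{ml}|$. Therefore
\[
\sum_{m,l}\frac{\delta_m^2}{N_m}|\theta_{ml}\Delta'_{ml}|^2\le C\|\Delta'\|^2\big(\Pi_{\vartheta_*}+\chi_{\vartheta_*}\|v-f^N\|^2\big).
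\]
The same bounds hold for $\Delta''$, with $w,\vartheta$ in place of $v,\vartheta_*$. Moreover, $\eps_m^2\le N_m\eps_m^2\delta_m^2\le\bar\Pi$ whenever $N_m>0$. Both tunings lie in $\Theta_0$, so for $P=3\Lambda$ and $C_*\ge1$ we get
\[
\mathcal V_P(\Delta)\le C\|\Delta\|^2\big\{\Lambda\bar\Pi+C_*^{-1}(\|v-f^N\|^2+\|\Delta\|^2)\big\}.
\]
By Lemma \ref{l2}(ii), (iii) and Markov's inequality, with probability at least $1-e^{-3\Lambda}$,
\[
T_N(v,w)-\EE T_N(v,w)\le C\,\mathcal V_P(\Delta)^{1/2}\le c_0\|\Delta\|^2+C_*\Lambda\bar\Pi+\|v-f^N\|^2 .
\]
The last inequality holds once $C_*$ is large enough, and this fixes $C_*$.

\emph{Step 3: selection.} Since $B(N)\le B(N(\vartheta_*))$, Lemma \ref{l1} and \eqref{good} give $\|v-f^N\|^2\le2\|v-f\|^2+Cr^2$. Apply Lemma \ref{l2}(i) and a union bound. Outside an event of probability at most $|\Theta|e^{-3\Lambda}$, every $\vartheta\in\Theta_0$ satisfies
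\[
T_{N(\vartheta_*)\vee N(\vartheta)}(v,\hat f_\vartheta)+C_*\Lambda(\Pi_{\vartheta_*}-\Pi_\vartheta)\le D-c_0\|\hat f_\vartheta-v\|^2,
\]
where $D=C(\|v-f\|^2+r^2)+2C_*\Lambda\Pi_{\vartheta_*}$. The left side is the antisymmetric criterion in \eqref{sel}. The argument of \eqref{minmax} thus gives $c_0\|\hat f-v\|^2\le2D$. By \eqref{good} and \eqref{pen}, $\EE D\le Cr^2$.

Finally, $|\Theta|\le C\Lambda^{11}$, and every candidate has squared norm at most $\sum a_{jj'}^2\le C\Lambda^3$. The exceptional event therefore contributes at most $C\Lambda^{14}e^{-3\Lambda}\le C\Gamma$ to the risk. Since $r^2\le4C'\Gamma$, the theorem follows. $\Box$

\end{document}
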